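# A Tight Quadratic Lower Bound on the Arithmetic Complexity of Nonstationary Quantile Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** A quantile Markov decision process (QMDP) maximizes a quantile of the cumulative reward. With bounded integer rewards, dynamic programming solves it in time quadratic in the horizon $T$, whereas expected reward is maximized in linear time. We prove that this gap is unavoidable when the transition probabilities are real and may depend on time. Every exact algorithm that uses arithmetic, comparisons and randomization needs $\Omega(T^2)$ operations, even for one fixed quantile, seven states, two actions and rewards in $\{-1,0,1\}$. The proof uses no complexity hypothesis. With $S$ states, boundedly many actions and successors, and $T$ at least a constant multiple of $\log S$, the complexity is $\Theta(ST^2)$. In the same model we classify all utility functions on the integers. Expected utility can be maximized in $O(ST)$ operations if the utility is linear or exponential up to periodicity. Every other utility needs $\Omega(ST^2)$ operations at a suitable initial wealth. The lower bound also holds for conditional value at risk (CVaR).

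## 1. Introduction

Backward induction maximizes the expected reward of a finite-horizon Markov decision process (MDP) in time proportional to the size of the model. A decision maker who cares about risk usually pays more. The best action then depends on the reward already collected, and the standard remedy is to enlarge the state space.

Li, Zhong and Brandeau (2022) developed such a method for the quantile objective. For $S$ states, $A$ actions, horizon $T$ and integer rewards bounded by $R$, their Proposition 1 states the running time

$$O\big(AST\cdot\max(RT,S)\big).\tag{1}$$

They suggested that this leaves little room for improvement, because the recursion must carry the value of every quantile from each period to the next.

That observation concerns one algorithm, and it does not by itself give a lower bound. It applies equally to a process with a single action. Yet in that case, for fixed $S$ and $R$, all quantiles can be found in $O(T\log^2T)$ operations by multiplying the matrices of generating functions along a balanced tree with the fast Fourier transform.

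In this paper we show that a second action rules out any such speedup. We use the nonstationary model of Li et al. and count exact arithmetic operations and comparisons, as they do.

### 1.1. Main Contributions

**An unconditional lower bound for QMDP.** Let $W$ bound the number of successors of a state-action pair. Assume $A\ge2$, $S\ge7$, $4\le W\le S$, and that $T$ is at least a constant multiple of $\log_W S$. We prove that deciding whether one optimal quantile is positive takes $\Omega(ST^2\min(R,W))$ operations, even for randomized algorithms (Theorem 1). For fixed $A$, $R$ and $W$ this is tight, although the input has only $O(ST)$ numbers. For fixed $A$, unrestricted transitions and $R\le S$, the whole expression in (1) is a lower bound.

**A dichotomy for utility functions.** In the same model, with $A=2$, $R=1$ and $W=4$, we classify every utility function $u:\mathbb Z\to\mathbb R$ (Theorem 2). If some nontrivial translate of $u$ is a positive affine transformation of $u$, then $O(ST)$ operations suffice. Otherwise the complexity is $\Theta(ST^2)$ at the worst initial wealth. No utility has an intermediate exponent. The lower bound extends to CVaR in either tail.

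**Limited precision and dense transitions.** The unconditional bounds use real inputs. For inputs with few bits, we show that a polynomial improvement on $ASRT^2$ would beat exhaustive search for CNF satisfiability of unbounded width. With two actions it would do so for general circuits (Theorem 3). For dense transitions and rewards that depend on the time, state and action, a deterministic algorithm attains (1) up to a factor $S^{o(1)}$ exactly when the exponent of matrix multiplication is two (Proposition 1).

### 1.2. Other Related Literature

Recursions on the accumulated reward appear in Wu and Lin (1999), Bäuerle and Ott (2011) and Bäuerle and Rieder (2014). Hau et al. (2023, 2024) revised and extended the quantile recursion of Li et al.

Known hardness results for quantiles use rewards written in binary. Haase and Kiefer (2015) proved PSPACE-completeness for acyclic MDPs, and Alipour-Vaezi et al. (2026) proved PP-hardness of policy evaluation. Neither result bounds the exponent in the polynomial case of bounded integer rewards. For expected reward, Chen and Wang (2017) proved an unconditional lower bound equal to the input size, and Balaji et al. (2019) proved EXPTIME-completeness for horizons written in binary. We know of no earlier unconditional bound for bounded integer rewards that is superlinear in the size of a nonstationary QMDP.

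Howard and Matheson (1972) showed that exponential utility needs no enlarged state. Marthe et al. (2023) showed, under regularity conditions, that linear and exponential utilities are essentially the only objectives that a distributional Bellman recursion optimizes. Theorem 2 is a counterpart that covers all arithmetic algorithms.

Our proofs borrow several ideas. The counting of connected components is due to Ben-Or (1983). Our treatment of randomization follows the hypersurface arguments of Bürgisser et al. (1993) and Grigoriev and Karpinski (1997). Lemma 2 is a version, using only maxima and averages, of the doubling constructions for deep networks of Telgarsky (2016) and Yarotsky (2017). Counts of the form "parameters times depth" also govern the VC dimension of such networks (Bartlett et al. 2019). Lemma 4 adapts the periodicity theorem of Morse and Hedlund (1938). The new step is to make the accumulated reward run $\Theta(T)$ independent doubling processes inside a constant number of states.

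### 1.3. Illustration of the Construction

Take the upper envelope of the tangents to the parabola $y^2$ at the even integers, and the envelope of those at the odd integers. Their maximum is the envelope for all integers. Their average is, up to an additive constant, the envelope for the half-integers. One decision and one coin toss therefore halve the mesh, and $K$ periods produce about $2^K$ linear pieces.

Under the quantile objective, the terminal payoff can be made to depend on the accumulated reward. Each of $n$ wealth levels then has its own parameter $y_j$. The optimal probability of reaching the target becomes a function of $(y_1,\dots,y_n)$ with $2^{\Omega(nK)}$ pieces. The whole construction takes $O(n+K)$ periods, but we show that evaluating it takes $\Omega(nK)$ operations.

Section 2 describes the model, and Section 3 gives the lower bound for QMDP. Section 4 extends it to utilities and CVaR. Section 5 treats limited precision and dense transitions, and Section 6 concludes. All proofs are in the appendices.

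## 2. Markov Decision Process

The process starts in state $s_0$ and runs for $T$ periods. For each time $t$, state $s$ and action $a$ there is a list of at most $W$ distinct successors. Successor $s'$ has probability $P_t(s'\mid s,a)$ and integer reward $r_t(s,a,s')\in[-R,R]$. A policy may depend on the entire history. We write $X$ for the cumulative reward. For $\tau\in(0,1)$, the QMDP objective is

$$\max_\pi Q^\pi_\tau(X),\qquad Q_\tau(X)=\inf\{x:\mathbb P(X\le x)\ge\tau\}.$$

The *wealth* is an initial amount $x_0\in\mathbb Z$ plus the rewards collected so far. For a utility $u:\mathbb Z\to\mathbb R$, the standard recursion is

$$V_T(s,x)=u(x),\qquad V_t(s,x)=\max_a\sum_{s'}P_t(s'\mid s,a)\,V_{t+1}\big(s',x+r_t(s,a,s')\big).\tag{2}$$

It gives $V_0(s_0,x_0)=\max_\pi\mathbb E^\pi u(x_0+X)$. Since $Q_\tau(X)>k$ exactly when $\mathbb P(X\le k)<\tau$, the choice $u(x)=\mathbf 1\{x>0\}$ yields

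$$\max_\pi Q_\tau^\pi(X)>k\iff V_0(s_0,-k)>1-\tau.\tag{3}$$

Thus (2) finds all optimal quantiles in $O(ASWRT^2)$ operations.

### 2.1. Assumptions

**Assumption 1 (Model of Computation).** An algorithm is a randomized algebraic computation tree.

(a) Its inputs are the transition probabilities and, where specified, a threshold. It may depend arbitrarily on all other data, including the successor lists, the rewards, $\tau$, $u$ and $x_0$.

(b) A step is a sign test, a coin toss, or one of $+,-,\times,\div$ applied to inputs, earlier results or arbitrary real constants. No division by zero occurs on a valid input.

(c) It errs with probability at most $1/3$ on every valid input. Its cost is the largest number of steps it can take.

Part (a) only strengthens the lower bounds. Part (b) covers real random-access machines without a floor operation, and hence both (2) and the algorithm of Li et al. The unconditional lower bounds use one external result.

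**Ben-Or's theorem (1983).** *There is an absolute constant $C$ with the following property. If a deterministic algebraic computation tree of depth $D$ decides membership in $Y\subseteq\mathbb R^N$, then $Y$ has at most $2^{C(D+N)}$ connected components.*

## 3. Lower Bound for Quantile Markov Decision Processes

### 3.1. Main Result

Throughout, $T_0$ is a sufficiently large absolute constant.

**Theorem 1 (Quantile Lower Bound).** *There is an absolute constant $c>0$ such that the following holds. Let $A\ge2$, $R\ge1$, $S\ge7$, $4\le W\le S$ and $T\ge\max(T_0,8\log_WS)$. For every $\tau\in(0,1)$, every algorithm that decides whether $\max_\pi Q_\tau^\pi(X)>0$ has worst-case cost at least*

$$c\,S\,T^2\min(R,W).$$

**Corollary 1.** *Under the conditions of Theorem 1, let $A$ be fixed.*

*(a) If $R$ and $W$ are also fixed, the complexity is $\Theta(ST^2)$.*

*(b) If $W=S$ and $R\le S$, the complexity is $\Omega(AST\cdot\max(RT,S))$.*

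In case (a), one quantile is as expensive as all quantiles together, up to a constant factor. The theorem comes from the following geometric problem. Distances are Euclidean.

**Lemma 1.** *Let $N\ge2$, $K\ge3$ and $h=2^{1-K}$. Every algorithm that decides, given $y\in[0,1]^N$, whether $\operatorname{dist}(y,h\mathbb Z^N)<h/3$ has cost at least $C_1NK-C_2N$. Here $C_1,C_2>0$ are absolute constants.*

We embed this problem in a QMDP with $N=\Theta(ST\min(R,W))$ and $K=\Theta(T)$.

### 3.2. The Doubling Process

Let $\mathcal G=\{e_1,o_1,\dots,e_m,o_m,\top,\bot\}$. The *doubling process* runs on $\mathcal G$ for $K$ periods and pays no rewards. The states $\top$ and $\bot$ are absorbing. When $k+1$ periods remain, the other transitions are as follows.

- In $e_i$, the decision maker names $e_i$ or $o_i$. The process moves to the named state with probability $1/2$, and to $\bot$ otherwise.
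- In $o_i$, the process moves to $e_i$, $o_i$, $\top$ and $\bot$ with probabilities $\frac14$, $\frac14$, $8^{-k-1}$ and $\frac12-8^{-k-1}$.

**Lemma 2.** *Let $y_1,\dots,y_m\in[0,1]$. Assign the terminal payoff $2y_i-1$ to $o_i$, the payoff $1$ to $\top$, and $0$ to all other states. With $h=2^{1-K}$, the optimal expected payoff from $e_i$ is*

$$2^{-K}\big(y_i^2-\operatorname{dist}(y_i,h\mathbb Z)^2\big).$$

### 3.3. Wealth Levels as Parallel Copies

The transitions of the doubling process do not involve $y$. To run many copies at once, it is therefore enough to make the terminal payoffs depend on wealth.

**Definition 1.** Fix a utility $u$ and distinct wealth levels $x_1,\dots,x_n$. A *payoff stage* is a family of final segments of an MDP, one for each table $g:\mathcal G\times\{1,\dots,n\}\to[-1,1]$, with two properties.

(a) The segments share their successor lists and rewards. Their probabilities are constants or are computed from $g$, in $O(mn)$ operations altogether.

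(b) On entering the segment in state $s\in\mathcal G$ with wealth $x_j$, the optimal expected utility is $c_j+d_j\,g(s,j)$. Here $d_j>0$, and $c_j,d_j$ depend on neither $s$ nor $g$.

Given a payoff stage, put $d=(\sum_j1/d_j)^{-1}$, $w_j=d/d_j$ and $N=mn$. For $y=(y_{ij})\in[0,1]^N$, let $\mathcal M(y)$ consist of four consecutive stages.

1. A lottery brings the wealth to $x_j$ with probability $w_j$.
2. A lottery without rewards moves the process to a uniformly random $e_i$.
3. The doubling process runs for $K$ periods.
4. The payoff stage runs with $g(o_i,j)=2y_{ij}-1$, $g(\top,j)=1$ and $g(e_i,j)=g(\bot,j)=0$.

The model is nonstationary, so different stages can use the same states.

**Lemma 3.** *Put $\kappa=2^{-K}d/m$ and*

$$\theta(y)=\sum_jw_jc_j+\kappa\big(\|y\|^2-h^2/9\big).$$

*The optimal expected utility of $\mathcal M(y)$ exceeds $\theta(y)$ if and only if $\operatorname{dist}(y,h\mathbb Z^N)<h/3$. Both $\theta(y)$ and the nonconstant probabilities of $\mathcal M(y)$ can be computed in $O(N)$ operations.*

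For the quantile objective, the payoff stage is one lottery for each state. Its tail function is a straight line with the numbers $g(s,j)$ added as small perturbations. Appendix A gives the details.

## 4. Extensions

### 4.1. Utility Functions

**Definition 2.** A function $u:\mathbb Z\to\mathbb R$ is *affinely periodic* if there are an integer $p\ge1$ and reals $\alpha>0$ and $\beta$ such that $u(x+p)=\alpha u(x)+\beta$ for all $x$.

When $\alpha=1$, such a function is linear plus periodic. When $\alpha\ne1$, it is a constant plus the product of an exponential and a periodic function. The case $p=1$ gives the linear and exponential utilities.

**Theorem 2 (Utility Dichotomy).** *Let $u:\mathbb Z\to\mathbb R$, $A=2$, $R=1$, $W=4$, $S\ge7$ and $T\ge\max(T_0,8\log_4S)$. Consider deciding whether $\max_\pi\mathbb E^\pi u(x_0+X)$ exceeds an input threshold.*

*(a) If $u$ is affinely periodic with period $p$, then $O(pST)$ operations suffice for every $x_0$.*

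*(b) Otherwise there is an $x_0$, depending only on $u$ and $T$, for which the complexity is $\Theta(ST^2)$. The implied constants do not depend on $u$.*

Part (b) assumes no monotonicity or concavity. It includes $-x^2$ and $x-e^{-x}$, for which a fixed Markov policy can be evaluated in $O(ST)$ operations by propagating two moments.

The proof has a combinatorial step and a geometric step. Let $\Delta(z)=u(z+1)-u(z)$. For given $n$, define the *window* at $x$ to be $\Delta_x=(\Delta(x+z))_{z=-2n}^{2n}$. Call the levels $x_1,\dots,x_n$ *distinguishable* if their windows are nonzero and none is a positive multiple of another. Such levels rank small lotteries in different ways.

**Lemma 4.** *If $u$ is not affinely periodic, then for every $n\ge1$ some interval $[x_0,x_0+n]$ contains $n$ distinguishable levels.*

**Lemma 5.** *Any $n$ distinguishable levels admit a payoff stage with $7n+1$ periods, $2m+5$ states, two actions, at most three successors, and rewards in $\{-1,0,1\}$.*

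The stage in Lemma 5 offers $n$ lotteries in turn. They are designed so that the $j$th offer is optimal at wealth $x_j$. A small change to that offer then changes the value at $x_j$ and at none of the other levels.

### 4.2. Conditional Value at Risk

We consider the upper-tail CVaR used by Li et al. and the risk-averse lower-tail version:

$$\mathrm{CVaR}^+_\tau=Q_\tau+\frac{\mathbb E(X-Q_\tau)^+}{1-\tau},\qquad \mathrm{CVaR}^-_\tau=Q_\tau-\frac{\mathbb E(Q_\tau-X)^+}{\tau}.$$

**Corollary 2.** *Let $A=2$, $R=1$, $W=4$, $S\ge8$, $T\ge\max(T_0,8\log_4S)$ and $\tau\in(0,1)$. For either tail, deciding whether the optimal CVaR exceeds an input threshold takes $\Omega(ST^2)$ operations. For the lower tail this is tight.*

## 5. Further Computational Aspects

### 5.1. Limited Precision and Many Actions

Theorem 1 uses differences of size $2^{-\Theta(T)}$ between inputs. It also gives no factor of $A$, and no growth in $R$ beyond $R=W$. The next reduction addresses these three points. Circuits have AND and OR gates of fan-in two, with negations only at the inputs. The size of a CNF formula is its number of literal occurrences.

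**Theorem 3 (Reduction from Satisfiability).** *Let $k_A,k_S,k_R\ge0$ and $k_T\ge1$ be integers. Let $\Phi$ be a CNF formula of size at most $M$ in $\nu=k_A+k_S+k_R+2k_T\le M$ variables. If $k_A=0$, then $\Phi$ may instead be any circuit of size at most $M$. In time $2^{k_A+k_S+k_T}M^{O(1)}$ one can construct a level $\tau$ and a QMDP with*

$$A=2^{k_A}+1,\quad S=O(2^{k_S}M),\quad R=2^{k_R},\quad T=O(2^{k_T}M),\quad W\le M,$$

*whose optimal $\tau$-quantile is positive if and only if $\Phi$ is satisfiable. The level and all probabilities are rationals with $O(M)$ bits. The answer is unchanged if $\tau$ moves by less than $2^{-3M-1}$.*

On these instances, recursion (2) with $O(M)$-bit arithmetic takes time $2^\nu M^{O(1)}$, the cost of exhaustive search. Fix any proportions for the four exponents with $k_T=\Omega(\nu)$. An algorithm running in time $(ASRT^2)^{1-\varepsilon}M^{O(1)}$ would then decide satisfiability in time $2^{(1-\varepsilon')\nu}M^{O(1)}$ for some $\varepsilon'>0$.

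This would refute the hypothesis of Cygan et al. (2016) for CNF formulas of unbounded width. That hypothesis remains open after the recently reported refutations of its fixed-width relatives (MIT Hardness Group 2026). The reduction combines the splitting of variables in Williams (2005) with the circuit simulation of Papadimitriou and Tsitsiklis (1987).

### 5.2. Dense Transitions

The derivation of (1) charges $O(RT)$ operations for merging the value functions of the successors of a state-action pair. This is justified when $W$ is bounded. In general, the merge reads $W$ such functions. The next proposition determines how much of the extra factor can be removed. Let $\omega$ be the exponent of matrix multiplication over $\mathbb R$.

**Proposition 1.** *Let $W=S$, and let rewards depend only on $(t,s,a)$. Consider computing the optimal quantile functions of all states, represented by their breakpoints $1-V_0(s,-k)$.*

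*(a) For every $\varepsilon>0$, this can be done in $O(AST\max(RT,S)\cdot S^{\omega-2+\varepsilon})$ operations.*

*(b) If a deterministic algorithm does it in $O(AST\max(RT,S)\cdot S^{\delta})$ operations for all parameter values, where $\delta\ge0$, then $\omega\le2+\delta$.*

## 6. Discussion

For exact arithmetic algorithms on nonstationary models, the quadratic dependence on the horizon found by Li et al. is optimal. The cost comes from optimization, since evaluating a Markov policy is nearly linear in $T$ for fixed $S$ and $R$. At a suitable initial wealth, the same cost is paid by every utility whose risk attitude does not repeat with wealth.

Several questions remain. Our hard instances use time-dependent transitions, so the stationary problem with few states may be easier. The results do not exclude fast approximation at a fixed accuracy. The factor $A$ and the range $R>W$ are covered only by the reduction in Theorem 3. For dense transitions with rewards that depend on the successor, a gap remains between Corollary 1(b) and the cost of recursion (2).

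## Appendix A. Proofs for Section 3

### A.1. Proof of Lemma 1

Let the algorithm have cost $D$. Carry each value as a numerator and a denominator, and test the sign of their product. This removes divisions and gives cost $D'=O(D)$. Fixing the coin tosses writes the algorithm as a finite mixture of deterministic trees. Each test in each tree examines the sign of a polynomial in $y$ that is computed in at most $D'$ steps. Let $\mathcal F$ be the finite set of these polynomials.

Consider the closed balls of radius $h/3$ around the points of $h\mathbb Z^N\cap(0,1)^N$. They are disjoint and lie inside the cube. Their number is

$$J=(2^{K-1}-1)^N\ge2^{(K-2)N}.$$

Fix one ball, with boundary sphere $\Sigma$. Since $N\ge2$, the sphere is a connected real analytic manifold. So each polynomial either vanishes on all of $\Sigma$ or has a nowhere dense zero set in $\Sigma$. Choose $z\in\Sigma$ at which every polynomial in $\mathcal F$ of the second kind is nonzero. Choose a yes-instance $z^-$ just inside the ball and a no-instance $z^+$ just outside it, so close to $z$ that each of these polynomials has the same sign at both.

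The algorithm is correct on both $z^-$ and $z^+$ with probability at least $1/3$. By averaging, one deterministic tree is correct on both points for at least $J/3$ balls. For each such ball, the two computation paths separate at some test. The polynomial of that test has different signs at $z^-$ and $z^+$. It is therefore not the zero polynomial, and it vanishes on the whole sphere.

The tree has at most $2^{D'}$ tests. Hence one nonzero test polynomial $f$ vanishes on at least $J/(3\cdot2^{D'})$ of the spheres. Each of these spheres encloses a point where $f\ne0$, and the component of $\{f\ne0\}$ through that point cannot cross the sphere. So $\{f\ne0\}\subseteq\mathbb R^N$ has at least that many components.

Membership in $\{f\ne0\}$ is decided in $D'+1$ steps. Ben-Or's theorem gives

$$2^{(K-2)N}\le3\cdot2^{D'}\cdot2^{C(D'+1+N)}.$$

Taking logarithms proves the lemma. ∎

### A.2. Proof of Lemma 2

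Drop the index $i$. Let $U_k$ be the optimal value with $k$ periods left, and put $h_k=2^{1-k}$. We show by induction that

$$U_k(e)=2^{-k}\big(y^2-\operatorname{dist}(y,h_k\mathbb Z)^2\big),\qquad U_k(o)=2^{-k}\big(y^2-\operatorname{dist}(y,h_k\mathbb Z+h_k/2)^2\big).$$

For $k=0$ the two distances are $y$ and $1-y$. The right sides are then $0$ and $2y-1$, as required.

For the inductive step, put $\delta=\operatorname{dist}(y,h_k\mathbb Z)$. The second distance is $h_k/2-\delta$. The two grids have union $h_{k+1}\mathbb Z$, so $U_{k+1}(e)=\frac12\max(U_k(e),U_k(o))$ has the required form.

For the state $o$, use

$$\tfrac12\big(\delta^2+(h_k/2-\delta)^2\big)=(\delta-h_k/4)^2+h_k^2/16,\qquad 2^{-k-1}h_k^2/16=8^{-k-1}.$$

These give

$$U_{k+1}(o)=\tfrac14U_k(e)+\tfrac14U_k(o)+8^{-k-1}=2^{-k-1}\big(y^2-(\delta-h_k/4)^2\big).$$

Finally, $|\delta-h_k/4|$ is the distance from $y$ to $h_k\mathbb Z\pm h_k/4=h_{k+1}\mathbb Z+h_{k+1}/2$. ∎

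### A.3. Proof of Lemma 3

The wealth stays at $x_j$ during stages 2 and 3. The increasing affine map $v\mapsto c_j+d_jv$ commutes with maxima and averages. By (2) and Lemma 2, the value of $(e_i,x_j)$ at the start of stage 3 is

$$c_j+d_j2^{-K}\big(y_{ij}^2-\operatorname{dist}(y_{ij},h\mathbb Z)^2\big).$$

Average over $(i,j)$ with weights $w_j/m$, and use $w_jd_j=d$. The optimal expected utility is

$$\sum_jw_jc_j+\kappa\big(\|y\|^2-\operatorname{dist}(y,h\mathbb Z^N)^2\big).$$

This proves the equivalence. Only stage 4 depends on $y$, so the operation count follows from Definition 1(a). ∎

### A.4. Implementing Lotteries

*Reward lotteries.* Let $Z$ take values in $\{0,\dots,\rho L\}$, and put $G_j=\mathbb P(Z\ge j)$. We pay $Z$ in $L$ periods, using one running state and $\rho$ resting states numbered $0,\dots,\rho-1$. In period $\ell=0,\dots,L-1$, the running state has these transitions:

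- With probability $(G_{\rho\ell+k}-G_{\rho\ell+k+1})/G_{\rho\ell}$, it pays $k$ and moves to resting state $k$.
- With probability $G_{\rho\ell+\rho}/G_{\rho\ell}$, it pays $\rho$ and keeps running.

Resting states are absorbing, pay nothing, and can be shared among lotteries. The process is running at the start of period $\ell$ with probability $G_{\rho\ell}$, so the total has the law of $Z$. If $G_{\rho\ell}=0$, the probabilities in that period are arbitrary.

There are $\rho+1$ successors, and the probabilities take $O(\rho L)$ operations to compute. Negating the rewards pays $-Z$. One further period merges the running and resting states into a single state.

*State lotteries.* A uniform index in $\{1,\dots,m\}$ can be drawn one base-$W$ digit at a time, with the state recording the digits drawn so far. This takes $\lceil\log_Wm\rceil$ periods, $m$ states and at most $W$ successors.

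In all constructions, surplus actions duplicate existing ones, surplus states are unreachable, and surplus periods are idle.

### A.5. Proof of Theorem 1

Set

$$\rho=\min(R,\lfloor W/4\rfloor),\quad m=\lfloor(S-\rho-4)/2\rfloor,\quad L=K=\lfloor T/4\rfloor,\quad n=\rho L.$$

Then $\rho=\Omega(\min(R,W))$ and $\rho+1\le W$. Since $\rho\le S/4$ and $S\ge7$, we also have $m\ge1$ and $m=\Omega(S)$.

*The payoff stage.* Let $u(x)=\mathbf 1\{x>0\}$, $x_0=0$ and $x_j=1-j$. From each $s\in\mathcal G$, run a lottery $Z_s\in\{0,\dots,n\}$, with $s$ as its running state, such that

$$\mathbb P(Z_s\ge j)=\frac{n+1-j}{n+1}+\frac{g(s,j)}{3(n+1)},\qquad j=1,\dots,n.$$

These numbers lie in $(0,1)$ and decrease strictly in $j$, so the lottery exists. We have $x_j+Z_s>0$ exactly when $Z_s\ge j$. This is therefore a payoff stage with $c_j=(n+1-j)/(n+1)$ and $d_j=1/(3(n+1))$.

Here $w_j=1/n$, $\sum_jw_jc_j=1/2$ and $\kappa N\le1/6$. It follows that $\theta(y)\in(0,1)$.

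*Fixing the level.* Put $\lambda=\min(\tau,1-\tau)$ and add an initial period with three outcomes:

- With probability $\lambda$, the process enters $\mathcal M(y)$.
- With probability $1-\tau-\lambda\theta(y)$, it receives reward $1$ and nothing afterwards.
- With probability $\tau-\lambda(1-\theta(y))$, it receives nothing at all.

These probabilities are nonnegative and sum to one. The last two outcomes use two extra absorbing states.

If $v$ is the optimal value of $\mathcal M(y)$, the largest probability that $X>0$ is $1-\tau+\lambda(v-\theta(y))$. By (3) and Lemma 3, the optimal $\tau$-quantile is positive exactly when $\operatorname{dist}(y,h\mathbb Z^N)<h/3$.

*Size.* The construction uses at most $2m+\rho+4\le S$ states, two actions, at most $W$ successors, and rewards bounded by $\rho\le R$. For $T\ge24$, the number of periods is

$$1+(L+1)+\lceil\log_Wm\rceil+K+L\le\tfrac34T+\tfrac18T+3\le T.$$

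*Conclusion.* The successor lists and rewards do not depend on $y$. An algorithm of cost $D$ thus solves the problem of Lemma 1 at cost $D+O(N)$. For $T\ge T_0$ we obtain

$$D\ge C_1NK/2=C_1m\rho L^2/2=\Omega\big(ST^2\min(R,W)\big).\qquad∎$$

### A.6. Proof of Corollary 1

Part (a) follows from Theorem 1 and recursion (2). For part (b), Theorem 1 gives $\Omega(SRT^2)$. It remains to prove $\Omega(S^2T)$, which we do by an input-reading argument like that of Chen and Wang (2017).

Take $m=\lfloor(S-2)/2\rfloor$ pairs of states $s_k^+,s_k^-$. Entering $s_k^\pm$ pays $\pm1$, and every transition is uniform on these $2m$ states. Run this process for an odd number $T'\in\{T-2,T-1\}$ of periods. Then $\mathbb P(X>0)=1/2$. Precede it with the initial period of Appendix A.5, with $\theta=1/2$. The result is a no-instance.

Choose one of the $T'$ periods other than the first, one of the $2m$ states, an action and an index $k$. In that transition, move all the probability of $s_k^-$ to $s_k^+$. Under the natural coupling, $X$ never decreases, and with positive probability it changes from $-1$ to $1$. So the altered instance is a yes-instance.

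There are $\Omega(S^2T)$ such alterations, and they change disjoint pairs of inputs. On the no-instance, the algorithm must read from each pair with probability at least $1/3$. A step reads at most two inputs, so the cost is $\Omega(S^2T)$. ∎

## Appendix B. Proofs for Section 4

### B.1. Proof of Lemma 4

It suffices to find $n+1$ consecutive levels at which no window is a positive multiple of another. At most one of these windows is zero, and we discard it.

Suppose there are no such levels. For each integer $z$, two of the levels in $[z,z+n]$ then have positively proportional windows. So there are $q\in\{1,\dots,n\}$ and $\gamma>0$, depending on $z$, such that

$$\Delta(w+q)=\gamma\Delta(w)\qquad\text{whenever }|w-z|\le n.\tag{4}$$

Let $(p,\alpha)$ be the pair for $z=0$. Suppose that $\Delta(w+p)=\alpha\Delta(w)$ for all $w$ in an interval $I\supseteq[-n,n]$. Let $z$ be adjacent to $I$, with pair $(q,\gamma)$.

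If $z$ is to the right of $I$, then $z-q\in I$, and (4) gives

$$\Delta(z+p)=\gamma\Delta(z+p-q)=\gamma\alpha\Delta(z-q)=\alpha\Delta(z).$$

If $z$ is to the left of $I$, then $z+q\in I$, and (4) gives

$$\gamma\Delta(z+p)=\Delta(z+p+q)=\alpha\Delta(z+q)=\alpha\gamma\Delta(z).$$

In both cases the identity extends to $z$, so by induction it holds on $\mathbb Z$. Then $u(x+p)-\alpha u(x)$ is constant, and $u$ is affinely periodic. This is a contradiction. ∎

### B.2. Proof of Lemma 5

A lottery $Z$ on $\{-2n,\dots,2n+1\}$ is determined by its tail vector $G=(\mathbb P(Z>z))_{z=-2n}^{2n}$. Summation by parts gives

$$\mathbb E\,u(x_j+Z)=u(x_j-2n)+\langle\Delta_{x_j},G\rangle.\tag{5}$$

*Three lotteries suffice.* Choose a linear map $\Lambda:\mathbb R^2\to\mathbb R^{4n+1}$ such that the plane vectors $v_j=\Lambda^{\mathsf T}\Delta_{x_j}$ are nonzero and point in distinct directions. A generic map has this property. Each $v_j$ is generically nonzero. For two independent windows, $\det(v_j,v_k)$ is a nonzero polynomial in $\Lambda$. Two dependent windows are negative multiples of each other, and so are their images.

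Fix a triangle with vertices $\xi_1,\xi_2,\xi_3$ that contains the disc of radius $2$ about the origin. Let $G^\circ$ be the tail vector of the uniform lottery, which is an interior point of the set of tail vectors. After $\Lambda$ is scaled down, each $G^\circ+\Lambda\xi_\ell$ is the tail vector of a lottery $Z_\ell$.

For $\xi$ in the triangle, mix $Z_1,Z_2,Z_3$ according to the barycentric coordinates of $\xi$. By (5), the mixture has expected utility $b_j+\langle v_j,\xi\rangle$ at wealth $x_j$, where $b_j$ does not depend on $\xi$.

*The offers.* The unit vectors $\hat v_j=v_j/\|v_j\|$ are distinct. Choose $\varepsilon\in(0,1)$ such that $(1+\varepsilon)\langle\hat v_j,\hat v_k\rangle\le1-\varepsilon$ whenever $j\ne k$. In period $k=1,\dots,n$, a decision maker in state $s\in\mathcal G$ may wait, or may accept the mixture for

$$\xi_{s,k}=\big(1+\varepsilon g(s,k)\big)\hat v_k.$$

The last offer must be accepted. Acceptance leads to one of three holding states, with the barycentric coordinates as probabilities. These are affine in $g(s,k)$, so Definition 1(a) holds.

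After period $n$, holding state $\ell$ pays $-1$ for $2n$ periods. It then pays $Z_\ell+2n$ in $4n+1$ periods, as in Appendix A.4 with $\rho=1$. The resting state reuses a state of $\mathcal G$. This gives the stated size.

*The value.* From state $s$ and wealth $x_j$, the optimal expected utility is

$$b_j+\|v_j\|\max_k\big(1+\varepsilon g(s,k)\big)\langle\hat v_j,\hat v_k\rangle.$$

The term with $k=j$ is at least $1-\varepsilon$, and every other term is at most $1-\varepsilon$. So Definition 1(b) holds with $c_j=b_j+\|v_j\|$ and $d_j=\varepsilon\|v_j\|$. ∎

### B.3. Proof of Theorem 2

(a) Induction in (2) gives $V_t(s,x+p)=\alpha V_t(s,x)+\beta$. It is enough to store $V_t(s,x)$ for $0\le x<p$, since every other value is a known affine function of a stored one.

(b) The upper bound is recursion (2). For the lower bound, take $n=K=\lfloor T/12\rfloor$ and $m=\lfloor(S-5)/2\rfloor$. Lemma 4 supplies $x_0$ and the levels, and Lemma 5 supplies a payoff stage. Implement stages 1 and 2 by Appendix A.4 with $\rho=1$.

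Then $\mathcal M(y)$ has $2m+5\le S$ states. For $T\ge32$, its number of periods is

$$(n+1)+\lceil\log_4m\rceil+n+(7n+1)\le\tfrac78T+3\le T-1.$$

By Lemmas 1 and 3, the cost is at least $C_1mn^2-O(mn)$. This is $\Omega(ST^2)$ for $T\ge T_0$. The utility affects only the real constants in the reduction, so the operation counts do not depend on it. ∎

### B.4. Proof of Corollary 2

Let $u(x)=\max(x,0)$ for the upper tail and $u(x)=\min(x,0)$ for the lower tail. The windows at $x_j=j$, for $j=1,\dots,n$, are distinct nonzero vectors of zeros and ones. These levels are therefore distinguishable. The construction of Appendix B.3 applies with $x_0=0$ and $m=\lfloor(S-6)/2\rfloor$.

Add an initial period. With probability $\lambda=\min(\tau,1-\tau)/2$ the process enters $\mathcal M(y)$, and otherwise it is absorbed with total reward zero. Under every policy, $\mathbb P(X<0)<\tau\le\mathbb P(X\le0)$, so $Q_\tau(X)=0$.

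If $v$ is the optimal value of $\mathcal M(y)$, the optimal CVaR is thus $\lambda v/(1-\tau)$ for the upper tail and $\lambda v/\tau$ for the lower tail. Lemmas 1 and 3 give the lower bound.

For the upper bound, we use the standard representation, as in Bäuerle and Ott (2011):

$$\mathrm{CVaR}^-_\tau(X)=\max_{b\in\mathbb Z,\ |b|\le T}\big\{b+\tau^{-1}\mathbb E\min(X-b,0)\big\}.$$

The optimal value is therefore $\max_b\{b+V_0(s_0,-b)/\tau\}$. One run of (2) computes it. ∎

## Appendix C. Proofs for Section 5

### C.1. Proof of Theorem 3

Split the variables into $x$, with $k_R+k_T$ bits, and $b=(b_S,b_T,b_A)$, with $k_S$, $k_T$ and $k_A$ bits. Read $x$ as an integer in $[0,H)$, where $H=2^{k_R+k_T}$. The process has three stages.

*First stage.* Draw $x$ uniformly, one bit at a time, and pay $-2x$. The state records only the current bit. Bit $i$ is allotted $\lceil2^{i+1}/R\rceil$ periods for its payment. The stage takes $O(2^{k_T}+\nu)$ periods.

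*Last stage.* This stage starts in a state labelled by $\ell$, which is a literal of $x$ or one of the constants $0$ and $1$. It draws an independent uniform $x'$ in the same way, pays $2x'$, and finally pays $\ell(x')$. It needs $O(\nu)$ states.

The total reward $X=2(x'-x)+\ell(x')$ is positive exactly when $x'>x$, or when $x'=x$ and $\ell(x)=1$. Hence

$$\mathbb P(X>0\mid x,\ell)=\frac{H-1-x+\ell(x)}{H}.\tag{6}$$

*Middle stage.* This stage pays nothing and determines $\ell$. By (6), the decision maker seeks to maximize the expectation of $\ell(x)$.

She first chooses $b_S$ bit by bit, and the state records it. There follow $2^{k_T}$ blocks of $M+2$ periods, indexed by $b_T$. At the start of a block she may wait for the next block, or commit with one of $2^{k_A}$ actions $b_A$. A commitment fixes $b$, and the process continues as follows.

- If $\Phi$ is a CNF formula, the committing transition selects a uniformly random clause. If $b$ satisfies it, then $\ell=1$. Otherwise she scans the clause's $x$-literals, one per period, and picks one as $\ell$. If there are none, then $\ell=0$.
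- If $\Phi$ is a circuit and $k_A=0$, the process walks down from the output gate, with the state recording $b_S$ and the current gate. She chooses the input at an OR gate, and a fair coin chooses it at an AND gate. The walk ends at a literal, which becomes $\ell$ after $b$ is substituted.

The state $\ell$ is then held until the last stage. If $\Phi(x,b)=1$, the optimal expectation of $\ell(x)$ is $1$. Otherwise it is at most $1-2^{-M}$. For a formula, this is because a false clause is selected with probability at least $1/M$. For a circuit, induction shows that a false gate of height $k$ has value at most $1-2^{-k}$.

If she never commits, then $\ell=1$ with probability $1-2^{-M}$, and $\ell=0$ otherwise.

Let $J$ be the number of values of $x$ that extend to a satisfying assignment. Averaging (6) gives

$$\max_\pi\mathbb P^\pi(X>0)=\frac{H-1}{2H}+\frac{1-2^{-M}}{H}+\frac{2^{-M}J}{H^2}.$$

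Let $1-\tau$ be the right side evaluated at $J=1/2$. Since $2\le H\le2^M$, we have $\tau\in(0,1)$, and (3) gives the equivalence with the stated margin. The size bounds can be read from the three stages. The construction writes $O(ASWT)$ entries, each in time $M^{O(1)}$. ∎

### C.2. Proof of Proposition 1

(a) Only $O(RT)$ wealth levels matter, since outside this range $V_t$ equals $0$ or $1$. In each period, multiply the $AS\times S$ matrix of transition probabilities by the $S\times O(RT)$ matrix $V_{t+1}$. Then shift each row by its reward and maximize over actions. The product splits into $O(A\max(RT/S,1))$ products of $S\times S$ matrices, each of cost $O(S^{\omega+\varepsilon})$. Summing over periods gives the bound.

(b) Let $B$ and $B'$ be $n\times n$ matrices with entries in $(0,1/n)$. Take states $0,\dots,n$, one action, $T=3$ and $R=n$. The first two periods move according to $B$ and $B'$, with the remaining probability sent to the absorbing state $0$. The third period pays $k$ in state $k$. Then

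$$(BB')_{ik}=V_0(i,1-k)-V_0(i,-k).$$

The paths of the algorithm partition this open set of inputs into finitely many semialgebraic sets. One of them has nonempty interior. Its path is a straight-line program of length $O(n^{2+\delta})$ whose outputs yield the entries of $BB'$ on an open set, and hence as rational functions. Allowing divisions does not change the exponent of matrix multiplication (Bürgisser et al. 1997, Section 15.1). Therefore $\omega\le2+\delta$. ∎
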